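# A Short Proof of the Convergence Rate for Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi and Namkoong showed that the worst-case expected loss over a Cressie–Read divergence ball of order $k$ can be estimated from $n$ observations at the rate $n^{-1/(k_*\vee 2)}$, up to a logarithm, where $k_*=k/(k-1)$. We give an elementary proof of their theorem. A monotone coupling bounds the change in the robust risk by the changes in the tail probabilities of the loss, after which only binomial random variables remain. The proof uses no duality, no concentration inequality beyond Chernoff's bound, no separate bias estimate and no discretization. The resulting bound has no logarithm and stays finite as the ball shrinks. We also give a short derivation of the matching lower bounds.

## 1 Introduction

A model with small average loss can still do badly on a rare subpopulation, or after the data distribution changes. One remedy is to score the model against every distribution close to the one that generated the data. Given a loss $\ell:\Theta\times\mathcal X\to[0,M]$, an order $k\in(1,\infty)$ and a radius $\rho>0$, define the robust risk

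$$
\mathcal R_k(\theta;P):=\sup_{Q\ll P}\Big\{\mathbb E_Q[\ell(\theta;X)]:\ \int f_k\Big(\frac{dQ}{dP}\Big)dP\le\rho\Big\},
\qquad f_k(x):=\frac{x^k-kx+k-1}{k(k-1)}. \tag{1}
$$

We observe $X_1,\dots,X_n$ drawn independently from $P_0$, with empirical measure $\widehat P_n$. The plug-in estimator $\widehat\theta_n$ minimizes $\mathcal R_k(\theta;\widehat P_n)$.

The main finite-sample theorem of Duchi and Namkoong [5, Section 4] is the following. Put $k_*=k/(k-1)$ and $c_k=(1+k(k-1)\rho)^{1/k}$, and let $M\ge1$ and $n\ge k\vee3$. For each fixed $\theta$ and $t>0$, with probability at least $1-2e^{-t}$,

$$
\big|\mathcal R_k(\theta;\widehat P_n)-\mathcal R_k(\theta;P_0)\big|
\le 10\,n^{-\frac1{k_*\vee2}}c_k^2M\Big(\frac{c_k}{c_k-1}\vee2\Big)\Big(\frac1k+\sqrt{t+2\log n}\Big). \tag{2}
$$

Their finite-sample guarantees for $\widehat\theta_n$ are corollaries of (2). Their proof passes to a dual problem and applies the concentration inequality for convex Lipschitz functions at each value of the dual variable. It then bounds the bias of an empirical $L^{k_*}$-norm, which takes three lemmas and a case analysis. Finally it confines the dual variable to an interval and takes a union bound over a net.

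We prove a stronger inequality directly from (1), in two steps. The first is deterministic: a likelihood ratio that is feasible for one distribution can be rearranged into one that is feasible for any other, at a cost that is an integral over the level sets of the loss (Section 2). The second applies the binomial Chernoff bound at each level and averages over levels by Jensen's inequality (Section 3). Section 4 recovers the minimax lower bounds of [5] for this family of divergences. The whole proof of (2) consists of Appendices A and B.1 and the comparison of constants after Theorem 1.

**Related Work.** Li [9] obtains sample complexity bounds for general divergences of superlinear growth, with matching upper and lower bounds for the Cressie–Read family. That proof also goes through the dual. It restricts the two multipliers, truncates the likelihood ratio, and controls the resulting approximation errors. Our contribution is the simpler argument, and we claim no new rate.

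Closest in spirit is the work of Aigner-Horev, Rosenberg and Weiss [1] on the $0$–$1$ loss, for which the robust risk is a function of a single probability. They avoid duality by bounding the increments of this function relative to the size of that probability. Our inequality (8) is a counterpart of their estimate, and the coupling makes it applicable to every bounded loss.

The coupling is the classical one of Hoeffding and Fréchet. It underlies Kusuoka's representation of law-invariant risk measures [8], which Dentcheva, Penev and Ruszczyński [4] work out for the present family. Levy, Carmon, Duchi and Sidford [10] use that representation to bound the bias when $k=2$, up to a logarithm. Bartl and Tangpi [2] and Kania [7] give plug-in bounds for general law-invariant risk measures. Kania's bound uses the Kolmogorov distance and specializes here to the slower rate $n^{-1/(2k_*)}$.

We borrow two further devices. Integrating a binomial estimate over levels is standard for one-dimensional empirical measures [3], and has been applied to spectral risks [12]. Turning Chernoff's bound into an exponential moment and then applying Jensen's inequality is familiar from PAC-Bayesian analysis [11].

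**Notation.** We write $\vee$ and $\wedge$ for maximum and minimum, and set

$$
r:=k_*\vee2,\qquad \kappa:=c_k^{k_*},\qquad \Delta(u,v):=\frac{(u-v)^2}{u\vee v}\quad\text{for }u,v\in[0,1],
$$

with $\Delta(0,0)=0$. All functions on $\mathcal X$ are assumed measurable.

## 2 Formulation

Fix $\theta$, and abbreviate $Z(x)=\ell(\theta;x)$ and $\mathcal R_k(P)=\mathcal R_k(\theta;P)$. A likelihood ratio $L=dQ/dP$ has mean one, so $\mathbb E_P[f_k(L)]=(\mathbb E_P[L^k]-1)/(k(k-1))$. Definition (1) therefore reads

$$
\mathcal R_k(P)=\sup\big\{\mathbb E_P[LZ]:\ L\ge0,\ \mathbb E_P[L]=1,\ \mathbb E_P[L^k]\le c_k^k\big\}. \tag{3}
$$

We call such an $L$ *feasible for $P$*. Feasibility depends only on the law of $L$, and this lets us compare two distributions through their tail probabilities. Define

$$
D(P,P'):=\frac1M\int_0^M\Delta\big(P(Z>s),\,P'(Z>s)\big)\,ds .
$$

**Lemma 1.** *If $Z$ takes values in $[0,M]$, then for all probability measures $P,P'$ on $\mathcal X$,*

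$$
|\mathcal R_k(P)-\mathcal R_k(P')|\le M\big(\kappa\,D(P,P')\big)^{1/r}.
$$

The proof is in Appendix A. The lemma does not require absolute continuity between $P$ and $P'$, so it applies to $P_0$ and $\widehat P_n$.

## 3 Convergence Guarantees

At each level $s$, the count $n\widehat P_n(Z>s)$ is binomial. Consequently $D(\widehat P_n,P_0)$ is of order $1/n$ for every $P_0$, and Lemma 1 yields our main result.

**Theorem 1.** *Let $k\in(1,\infty)$, $\rho>0$ and $M>0$, and suppose that $\ell$ takes values in $[0,M]$. For each fixed $\theta\in\Theta$, $n\ge1$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$
\big|\mathcal R_k(\theta;\widehat P_n)-\mathcal R_k(\theta;P_0)\big|\le M\Big(\frac{6\kappa t}{n}\Big)^{1/r}. \tag{4}
$$

*Moreover, the expectation of the left side is at most $M(\kappa/n)^{1/r}$.*

Appendix B.1 gives the proof. To deduce (2), note that $\kappa^{1/r}\le c_k$, and that for $n\ge2$,

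$$
(6t)^{1/r}\le1\vee\sqrt{6t}\le\sqrt{6(t+2\log n)}.
$$

The right side of (4) is thus at most

$$
\sqrt6\;n^{-1/r}c_kM\sqrt{t+2\log n}, \tag{5}
$$

which is smaller than the right side of (2) for all $k$, $\rho$ and $t$.

Uniformity in $\theta$ follows by the same covering argument as in [5]. Let $N(\epsilon)$ be the $\epsilon$-covering number of $\{\ell(\theta;\cdot):\theta\in\Theta\}$ in the supremum norm.

**Corollary 1.** *Under the assumptions of Theorem 1, for each $\epsilon,t>0$, with probability at least $1-2N(\epsilon)e^{-t}$,*

$$
\sup_{\theta\in\Theta}\big|\mathcal R_k(\theta;\widehat P_n)-\mathcal R_k(\theta;P_0)\big|\le M\Big(\frac{6\kappa t}{n}\Big)^{1/r}+2\epsilon,
$$

*and the excess risk $\mathcal R_k(\widehat\theta_n;P_0)-\inf_{\theta}\mathcal R_k(\theta;P_0)$ is at most twice this bound.*

We prove this in Appendix B.2. For $M\ge1$, write the right side of (2) as $10M\epsilon_{t,n}$ and take $\epsilon=\epsilon_{t,n}/3$. By (5), the two bounds of the corollary are at most $2M\epsilon_{t,n}$ and $4M\epsilon_{t,n}$. These are the two corollaries of [5, Section 4], where the constants are $30$ and $60$.

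For example, if the loss is uniformly Lipschitz in $\theta$ on a bounded set $\Theta\subset\mathbb R^d$, then $\log N(1/n)=O(d\log n)$. The excess risk is then $O_P\big((d\log n/n)^{1/r}\big)$.

## 4 Lower Bounds

The exponent $1/r$ cannot be improved. Following [5, Section 5], we consider two problems based on $n$ independent observations.

- $\mathfrak M_n^{\rm est}$ is the minimax expected absolute error in estimating $\mathcal R_k(P_0)$, over all laws of $Z$ on $\{0,M\}$.
- $\mathfrak M_n^{\rm opt}$ is the minimax expected excess robust risk for the loss $\ell(\theta;x)=\theta x$ with $\Theta=[-M,M]$, over all laws of $X$ on $[-1,1]$.

**Theorem 2.** *For all $k\in(1,\infty)$, $\rho>0$ and $n\ge1$, we have $\mathfrak M_n^{\rm est}\ge M\Lambda/8$ and $\mathfrak M_n^{\rm opt}\ge M\Lambda/16$, where*

$$
\Lambda:=\max\bigg\{\frac1{k_*}\Big(1\wedge\sqrt{\frac{\kappa-1}{n}}\Big),\ \ 1\wedge\frac{(c_k^k-1)^{1/k}}{n^{1/k_*}}\bigg\}.
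$$

The proof, in Appendix C, keeps the two-point method of [5] but handles both problems with the same pairs of distributions. In the notation of [5], $p_k=1/\kappa$ and $\beta_kc_k^k=(c_k^k-1)/2$. Each term in their Cressie–Read lower bounds is therefore at most the corresponding term here.

If $c_k\ge2$, then $\kappa-1\ge\kappa/2$ and $(c_k^k-1)^{1/k}\ge c_k/2$, so $\Lambda\ge\frac13(1\wedge\kappa/n)^{1/r}$. In this range, Theorems 1 and 2 determine the estimation risk up to a universal factor:

$$
\frac M{24}\Big(1\wedge\frac\kappa n\Big)^{1/r}\le\mathfrak M_n^{\rm est}\le M\Big(1\wedge\frac\kappa n\Big)^{1/r}.
$$

## 5 Discussion and further work

The argument is short because Lemma 1 removes the supremum over the divergence ball before any randomness enters. What remains is an average over levels. An average needs no union bound, and the dependence between levels plays no role.

We have treated the finite-sample theory for the Cressie–Read family, and have not revisited the asymptotic results of [5] or its lower bounds for other divergences. The coupling itself needs only convexity of the divergence function. The form of $f_k$ matters in a single application of Hölder's inequality, so the method may also shorten the analysis of other divergences. It would also be interesting to combine Lemma 1 with relative deviation bounds for the sets $\{x:\ell(\theta;x)>s\}$, in place of supremum-norm covers.

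## A Proof of Lemma 1

Write $S(s)=P(Z>s)$ and $S'(s)=P'(Z>s)$. Fix $L$ feasible for $P$, let $G(a)=P(L>a)$, and define

$$
\varphi(u):=\int_0^\infty\big(G(a)\wedge u\big)\,da,\qquad u\in[0,1].
$$

This function is concave and nondecreasing, with $\varphi(0)=0$. By Tonelli's theorem,

$$
\mathbb E_P[LZ]=\int_0^M\!\!\int_0^\infty P(L>a,\ Z>s)\,da\,ds\le\int_0^M\varphi(S(s))\,ds. \tag{6}
$$

We now transfer $L$ to $P'$. Let $U$ be uniform on $(0,1)$, and set

$$
W:=\int_0^\infty\mathbf 1\{U<G(a)\}\,da,\qquad Y:=\int_0^M\mathbf 1\{U<S'(s)\}\,ds .
$$

Since $G$ and $S'$ are nonincreasing and right-continuous, $\{W>a\}=\{U<G(a)\}$ and $\{Y>s\}=\{U<S'(s)\}$. Thus $W$ has the law of $L$ under $P$, $Y$ has the law of $Z$ under $P'$, and $\mathbb P(W>a,\,Y>s)=G(a)\wedge S'(s)$.

Write $\mathbb E[W\mid Y]=h(Y)$ with $h\ge0$. Then $\mathbb E[h(Y)]=1$, and Jensen's inequality gives $\mathbb E[h(Y)^k]\le\mathbb E[W^k]\le c_k^k$. Hence $h(Z)$ is feasible for $P'$, and

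$$
\mathcal R_k(P')\ge\mathbb E[h(Y)Y]=\mathbb E[WY]=\int_0^M\varphi(S'(s))\,ds. \tag{7}
$$

It remains to bound the increments of $\varphi$. Using $\mathbb E[W]=1$, Hölder's inequality and then $r\ge k_*$,

$$
\varphi(u)=\mathbb E[W\mathbf 1\{U<u\}]\le1\wedge(\kappa u)^{1/k_*}\le(\kappa u)^{1/r}.
$$

For $0\le v<u\le1$, concavity gives $\varphi(v)\ge(v/u)\varphi(u)$. As $r\ge2$, it follows that

$$
\varphi(u)-\varphi(v)\le\varphi(u)\Big(1-\frac vu\Big)\le(\kappa u)^{1/r}\Big(1-\frac vu\Big)^{2/r}=\big(\kappa\Delta(u,v)\big)^{1/r}. \tag{8}
$$

The final bound also holds for $v\ge u$, since the left side is then nonpositive.

Subtracting (7) from (6), and applying (8) and Jensen's inequality, we obtain

$$
\mathbb E_P[LZ]-\mathcal R_k(P')\le\int_0^M\big(\kappa\Delta(S(s),S'(s))\big)^{1/r}ds\le M\big(\kappa D(P,P')\big)^{1/r}.
$$

Take the supremum over $L$, and then exchange $P$ and $P'$. $\square$

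## B Proof of Upper Bounds

### B.1 Proof of Theorem 1

We need one estimate for the binomial distribution.

**Lemma 2.** *If $n\widehat p\sim\mathrm{Bin}(n,p)$, then $\mathbb E[\Delta(\widehat p,p)]\le1/n$ and $\mathbb E[e^{n\Delta(\widehat p,p)/4}]\le2^{3/2}$.*

*Proof.* We may assume $0<p<1$. The first claim follows from $\Delta(\widehat p,p)\le(\widehat p-p)^2/p$.

For the second, let $K(v)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p}$. Chernoff's bound [6, Theorem 1] states that $\mathbb P(\widehat p\ge v)\le e^{-nK(v)}$ for $v\in[p,1]$, and $\mathbb P(\widehat p\le v)\le e^{-nK(v)}$ for $v\in[0,p]$. We have $K(p)=K'(p)=0$, and $K''(y)=\frac1{y(1-y)}\ge\frac1{v\vee p}$ for $y$ strictly between $p$ and $v$. Taylor's theorem therefore gives $K(v)\ge\Delta(v,p)/2$.

Let $x>0$. On each side of $p$, apply Chernoff's bound at the nearest $v\in[0,1]$ with $n\Delta(v,p)\ge x$, if there is one. This gives $\mathbb P(n\Delta(\widehat p,p)\ge x)\le2e^{-x/2}$, and so

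$$
\mathbb E[e^{n\Delta(\widehat p,p)/4}]=\int_0^\infty\mathbb P\big(e^{n\Delta(\widehat p,p)/4}>y\big)\,dy\le\int_0^\infty\Big(1\wedge\frac2{y^2}\Big)dy=2^{3/2}.\qquad\square
$$

Now let $D_n=D(\widehat P_n,P_0)$. Jensen's inequality, followed by Lemma 2 at each level $s$, gives

$$
\mathbb E[e^{nD_n/4}]\le\frac1M\int_0^M\mathbb E\Big[e^{n\Delta(\widehat P_n(Z>s),\,P_0(Z>s))/4}\Big]ds\le2^{3/2}.
$$

By Markov's inequality,

$$
\mathbb P(D_n>6t/n)\le1\wedge(2e^{-t})^{3/2}\le2e^{-t},
$$

and Lemma 1 yields (4). Lemma 2 also gives $\mathbb E[D_n]\le1/n$. The bound in expectation then follows from Lemma 1 and the concavity of $x\mapsto x^{1/r}$. $\square$

### B.2 Proof of Corollary 1

Take an $\epsilon$-cover of size $N(\epsilon)$. Clipping its members to $[0,M]$ preserves the covering property. Apply Theorem 1 to each member and take a union bound. By (3), changing the loss by at most $\epsilon$ in supremum norm changes its robust risk by at most $\epsilon$, under any distribution. This proves the uniform bound.

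For the excess risk, apply the uniform bound to both sides of $\mathcal R_k(\widehat\theta_n;\widehat P_n)\le\mathcal R_k(\theta;\widehat P_n)$ and take the infimum over $\theta$. $\square$

## C Proof of Lower Bounds

**Bernoulli risks.** Let $\psi(p)$ be the value of (3) when the loss is a Bernoulli$(p)$ variable $B$. For $0\le p<1$,

$$
1\wedge(c_k^k-1)^{1/k}p^{1/k_*}\le\psi(p)\le(\kappa p)^{1/k_*},\qquad\text{and}\qquad\psi(1/\kappa)=1. \tag{9}
$$

The upper bound is Hölder's inequality. The equality holds because $L=\kappa B$ is feasible when $p=1/\kappa$. For the lower bound, call its value $y$. If $y\le p$, take $L=1$. Otherwise take $L=\frac ypB+\frac{1-y}{1-p}(1-B)$, which satisfies $\mathbb E[L]=1$, $\mathbb E[LB]=y$ and $\mathbb E[L^k]\le y^kp^{1-k}+1\le c_k^k$.

**Reduction to two points.** Take $p_1,p_2$ with $\delta:=\psi(p_2)-\psi(p_1)\ge0$. Let $\tau$ be the total variation distance between the corresponding laws of $n$ independent copies of $B$. Suppose the nonnegative errors $e_1,e_2$ of a procedure under the two hypotheses satisfy $e_1+e_2\ge\gamma$ on every sample. Summing against the minimum of the two mass functions gives Le Cam's bound

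$$
\max_{i=1,2}\mathbb E_i[e_i]\ge\frac\gamma2(1-\tau).
$$

For estimation, take $Z=MB$. The triangle inequality allows $\gamma=M\delta$.

For optimization, take $X=B-m$ with $m=(\psi(p_1)+\psi(p_2))/2\in[0,1]$. Under hypothesis $i$, the robust risk of $\theta$ is at least $\theta(\psi(p_i)-m)$, with equality when $\theta\ge0$. Compare $\theta$ with the decision $M$ under the first hypothesis, and with $0$ under the second. The excess risks satisfy $e_1\ge(M-\theta)\delta/2$ and $e_2\ge\theta\delta/2$, which allows $\gamma=M\delta/2$.

Theorem 2 thus follows once we find a pair with $\delta(1-\tau)\ge\Lambda/4$. We give one pair for each term of $\Lambda$.

**The first term.** Let $x=1\wedge\sqrt{(\kappa-1)/n}$, $p_1=(1-x)/\kappa$ and $p_2=1/\kappa$. By (9), $\delta\ge1-(1-x)^{1/k_*}\ge x/k_*$. Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and the bound $\mathrm{KL}\le\chi^2$ [13, Lemmas 2.5 and 2.7] give

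$$
\tau^2\le\frac n2\cdot\frac{(p_1-p_2)^2}{p_2(1-p_2)}=\frac{nx^2}{2(\kappa-1)}\le\frac12 .
$$

Hence $1-\tau\ge1/4$, and $\delta(1-\tau)\ge x/(4k_*)$.

**The second term.** Let $p_1=0$ and $p_2=1/(2n)$. Then $1-\tau=(1-p_2)^n\ge1/2$, and (9) gives

$$
\delta\ge\frac12\Big(1\wedge\frac{(c_k^k-1)^{1/k}}{n^{1/k_*}}\Big).
$$

The better of the two pairs has $\delta(1-\tau)\ge\Lambda/4$, which proves Theorem 2. $\square$
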